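\documentclass[prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{The Cost of Heralding in Tensor Network State Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heralded tomography certifies its estimate against all density matrices. We prove lower bounds on the number of expectation values this requires, for observables fixed in advance and site-dependent tensors. Consider a random matrix product state of $n$ qubits with bond dimension $D\ge6$, and observables on $\ell\ge2\lceil\log_2D\rceil$ consecutive sites, known to accuracy $n^{-\kappa}$. As $n\to\infty$ with $D$, $\ell$ and $\kappa\ge1$ fixed, certifying any constant fidelity takes $\Omega(nD^4/(\ell\log2\kappa))$ observables, although the state has only $O(nD^2)$ parameters. On windows of length $O(\log D)$, the parent Hamiltonian certificate is therefore optimal up to a factor $O(\log D)$. For projected entangled pair states (PEPS) on an $L\times L$ lattice, we allow arbitrary nonlocal observables and exact data. When $\log_2D\le L\le\mathrm{poly}(D)$, determining a generic PEPS uniquely among all states takes $D^{\Theta(\log D)}$ observables, while $\mathrm{poly}(D)$ distinguish it from other PEPS. Determining every PEPS with $D=2$ takes $2^{\Omega(L)}$.
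\end{abstract}

\maketitle

A tomographic experiment reduces a quantum state to a list of expectation values. How long the list must be depends on what one is willing to assume. If the state is promised to lie in a semialgebraic family with $p$ parameters, then $O(p)$ generic observables identify it \cite{HMW,KW}. Without the promise, the data must also exclude every density matrix outside the family.

For the best-studied families, dropping the promise costs little. In dimension $N$, a set of $4N-5$ observables separates the pure states from one another \cite{HMW}, and $5N-7$ separate each of them from all other states \cite{Chen}. States of low rank behave similarly \cite{Chen,BDK}, which is why compressed sensing can check its own output \cite{GLFBE}.

Flammia, Gross, Bartlett and Somma \cite{FGBS} showed that the promise can also be dropped for generic matrix product states (MPS); see also \cite{Cramer}. Their procedure \emph{heralds} its success: it uses a parent Hamiltonian to turn local data into a fidelity bound that holds for every state compatible with those data. For $n$ qubits and bond dimension $D$, this uses about $nD^4$ coefficients, whereas the state has about $nD^2$ parameters. They also suggested that the basic techniques should extend to projected entangled pair states (PEPS) in higher dimensions.

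This leaves two questions. \emph{1.} Can better local observables, or a better witness, bring $D^4$ down to the parameter count? \emph{2.} Is a polynomial number of observables enough in two dimensions? In the settings made precise below, both answers are negative.

We begin with the chain. Let
\begin{equation}\label{mps}
\ket\Psi\propto\sum_{s\in\{0,1\}^n}\Tr[XA_1^{s_1}\cdots A_n^{s_n}]\,\ket s ,
\end{equation}
where $X\ne0$ is a fixed $D\times D$ matrix. The choice $X=1$ gives a ring, and $X$ of rank one gives an open chain. The pairs $(A_j^0,A_j^1)$ are drawn independently from a distribution $\mu$ with a Lebesgue density. Set $k=2\lceil\log_2D\rceil$.

\emph{Theorem 1.} There is a universal constant $c>0$ with the following property. Fix $D\ge6$, $\ell\ge k$, $\kappa\ge1$ and $\mu$. Let $O_1,\dots,O_m$ be observables of norm at most one, each acting on at most $\ell$ cyclically consecutive qubits, with
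\begin{equation}\label{few}
m\le\frac{c\,nD^4}{\ell\,\log_2(2\kappa)} .
\end{equation}
For $n$ large enough, with probability $1-e^{-\Omega(n)}$ there is a density matrix $\rho$ such that
\begin{equation}\label{fake}
\begin{split}
|\Tr[O_i\rho]-\bra\Psi O_i\ket\Psi|&\le n^{-\kappa}\quad\text{for all }i,\\
\bra\Psi\rho\ket\Psi&\le n^{-1/2}.
\end{split}
\end{equation}
The threshold on $n$ and the implied constant depend only on $D,\ell,\kappa,\mu$. For Pauli strings, the conclusion holds simultaneously for all such lists, so the list may depend on $\ket\Psi$.

The bound is nearly attained. Take $X=1$, and let $\mu$ be supported in a small ball around one generic tensor. The parent Hamiltonian on windows of $k+1$ sites then has $\ket\Psi$ as its only ground state \cite{FNW,PVWC}. Its gap is bounded below uniformly in $n$, because the gap criterion of \cite{FGBS} holds for the central tensor after blocking \cite{FNW} and persists nearby by continuity. These windows carry at most $64nD^4$ Pauli strings, and accuracy $n^{-2}$ certifies fidelity $1-O(1/n)$. For the same states and accuracy, Theorem 1 requires $\Omega(nD^4/\log D)$ observables on windows of length $O(\log D)$.

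In two dimensions we need no assumption on locality or accuracy. A PEPS on $n=L^2$ qubits assigns to each site of an open $L\times L$ lattice its own tensor, with one qubit index and one index of dimension $D$ per incident bond. The amplitudes are obtained by contracting the bonds. A list of observables \emph{determines} a state if no other density matrix has the same expectation values. This is necessary for any certificate whose fidelity bound tends to one as the errors tend to zero, as that of \cite{FGBS} does.

\emph{Theorem 2.} Let $O_1,\dots,O_m$ be arbitrary observables on the lattice.

(a) Let $w\ge2$ be an integer with $4^w\le D$ and $w\le L$. If
\begin{equation}\label{fewpeps}
(m+1)^3\le2^{w^2},
\end{equation}
then for almost every choice of tensors, the PEPS has exactly the same expectation values as some density matrix of rank greater than $2^{n-1}$.

(b) There is a list of $nD^{O(\log D)}$ Pauli strings that determines the PEPS for almost every choice of tensors.

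(c) If the $O_i$ determine every PEPS with $D=2$, then $m+1>2^{L/3}$.

For $\log_2D\le L\le\mathrm{poly}(D)$, the generic cost is thus $D^{\Theta(\log D)}$. This is superpolynomial in the number $O(nD^4)$ of parameters.

The reason for both lower bounds is that a certificate must contain linear relations among the amplitudes of the state, and its coefficients must come from the span of the measured observables. For an MPS, every local relation involves about $D^2$ strings. A Hermitian witness obeys such relations along its rows and along its columns, which forces about $D^4$ independent entries. For a PEPS, a small space of coefficients supports too few relations to cut the Hilbert space down to one ray. The main difficulty is that the observables are arbitrary linear combinations and the witness may be frustrated.

We fix some notation for the chain. For a string $s$ on an interval $I$, let $A^s$ be the ordered product of its matrices. Put
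\[
\Gamma_I(Y)=\sum_s\Tr[YA^s]\ket s,\qquad A[v]=\sum_s\langle v|s\rangle A^s .
\]
A bra $\bra v$ annihilates $\ran\Gamma_I$ exactly when $A[v]=0$. The reduction $\psi_I$ of $\ket\Psi$ to $I$ is supported on $\ran\Gamma_I$.

We use one known fact: for almost every pair of $D\times D$ matrices, the words of length $k$ span all $D\times D$ matrices \cite{KS,JC}. Spanning is the nonvanishing of a minor, so it also holds for almost all site-dependent tensors. We may therefore assume that each $A_j^0$ is invertible, that $A_j^0$ and $A_j^1$ are linearly independent, and that $A[v]$ takes every matrix value whenever $|I|\ge k$. Finally, set
\[
g=\lfloor D/6\rfloor,\qquad R=g^4/4 .
\]

\paragraph{Crossing a bond.} The proof of Theorem 1 has two stages. The first is algebraic, and shows that an exact witness cannot couple the two sides of a bond using $R$ or fewer observables.

\emph{Independent Words.} Consider sites $a<b$ with $p\ge0$ sites between them. At $a$ and at $b$, introduce a third letter
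\[
A^2:=A^1(A^0)^{-1}A^1 ,
\]
where the superscript is a label.

\emph{Lemma 1.} For almost all tensors and every $Y\subseteq\{0,1\}^p$ with $|Y|\le g^2/2$, the $9|Y|$ matrices $A_a^\alpha A^yA_b^\beta$, with $\alpha,\beta\in\{0,1,2\}$ and $y\in Y$, are linearly independent.

It suffices to give one example for each $Y$. First take $g\times g$ matrices $G_i^s$, $1\le i\le p$, acting on row vectors $e_1,\dots,e_g$. Given at most $g$ distinct strings $z$ on a final interval of $\{1,\dots,p\}$, the vectors $e_1G^z$ can be made independent. To do so, number the prefixes of each length, starting from $1$, and let $G_i^s$ send the vector of a prefix to the vector of its extension by $s$, or to zero if that extension does not occur. A generic choice of $G$ therefore works for all such sets of strings at once. Fix one.

Next, divide $Y$ into groups. While more than $g/2$ strings remain, take a longest word $u$ that is a prefix of more than $g/2$ of them, and remove those strings as one group. By maximality of $u$, the group has at most $g$ members. Any leftover strings form a last group, whose prefix is empty. This gives at most $g$ groups, with prefixes $u_1,u_2,\dots$. Every string of $Y$ that starts with $u_\nu$ lies in group $\nu$ or in an earlier group.

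Adjoin basis vectors $f_1,\dots,f_g$, and extend $G_i^s$ to a $2g\times2g$ matrix $\tilde A_i^s$ as follows. If $s$ is the $i$th letter of $u_\nu$, send $f_\nu$ to $f_\nu$ when $i<|u_\nu|$ and to $e_1$ when $i=|u_\nu|$. In all other cases send $f_\nu$ to zero. Then $f_\nu\tilde A^y$ equals $e_1G^z$ if $y=u_\nu z$, and vanishes if $y$ does not start with $u_\nu$. (If $u_\nu$ is empty, use $e_1$ in place of $f_\nu$.) Applying $f_1,f_2,\dots$ in turn to a linear relation among the $\tilde A^y$ shows that its coefficients vanish on one group after another.

Finally, work on $\C^3\otimes\C^{2g}\subseteq\C^D$, padding with zeros. Let $J$ be the nilpotent shift on $\C^3$. Take $A_i^s=1\otimes\tilde A_i^s$ on the middle sites, let $A_a^0$ and $A_b^0$ be the identity of $\C^D$, and put $A_a^1=J\otimes1$ and $A_b^1=J^T\otimes1$. The matrices in the lemma restrict to $J^\alpha(J^T)^\beta\otimes\tilde A^y$. The nine matrices $J^\alpha(J^T)^\beta$ are independent, which proves Lemma 1.

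\emph{Rows and Columns.} Consider bond $j$, between sites $j$ and $j+1$. Let $W_L$ and $W_R$ be the $2\ell$ sites on its left and right, and let $W$ be their union. A Pauli string \emph{crosses} the bond if it fits into $\ell$ consecutive sites and acts nontrivially on both $W_L$ and $W_R$. Let $Q_L$ and $Q_R$ project onto the orthogonal complements of $\ran\Gamma_{W_L}$ and $\ran\Gamma_{W_R}$. Put $Q=Q_L\otimes Q_R$, and let $\Pi$ project onto $\ran\Gamma_W$.

\emph{Lemma 2.} Let $\cM$ be a fixed subspace of the real span of the crossing strings, with $\dim\cM\le R$. For almost all tensors, $Qh\Pi\ne0$ for every nonzero $h\in\cM$.

We start from the longest terms, as in Shiraishi's analysis of conserved quantities \cite{Shiraishi}. A similar two-sided projection appears in the two-site variance of \cite{HHS}.

Suppose that $h\ne0$ and $Qh\Pi=0$. Among the strings occurring in $h$, choose one whose first and last nontrivial sites $a,b$ are as far apart as possible. The strings with exactly these endpoints sum to a nonzero Hermitian operator
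\begin{equation}\label{block}
\sum_{\alpha,\beta,x,y}c^{xy}_{\alpha\beta}\;\tau_\alpha\otimes\ket x\bra y\otimes\tau_\beta .
\end{equation}
Here $x,y$ are strings on the sites between $a$ and $b$, and we use the traceless basis
\[
\tau_0=\ket1\bra0,\quad \tau_1=\tfrac12(\ket1\bra1-\ket0\bra0),\quad \tau_2=-\ket0\bra1 .
\]

Choose a bra $\bra{v_L}$ on the sites $a-k,\dots,a$ such that $\sum_z\langle v_L|z,s\rangle A^z$ equals $1$ for $s=1$ and $-A_a^1(A_a^0)^{-1}$ for $s=0$. With $\tau_\alpha$ acting on site $a$, substitution gives
\[
A[v_L]=0,\qquad A[v_L\tau_\alpha]=A_a^\alpha .
\]
The mirror construction on $b,\dots,b+k$ gives $A[v_R]=0$ and $A[v_R\tau_\beta]=A_b^\beta$.

The bra $\bra u=\bra{0\cdots0}\bra{v_L}\bra x\bra{v_R}\bra{0\cdots0}$ on $W$ satisfies $\bra uQ=\bra u$, so $A[uh]=0$. A string that starts after $a$ contributes a factor $A[v_L]=0$ to this matrix, and a string that ends before $b$ contributes a factor $A[v_R]=0$. Only (\ref{block}) remains. Cancelling the invertible outer factors, we obtain
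\begin{equation}\label{rows}
\sum_{\alpha,\beta,y}c^{xy}_{\alpha\beta}\,A_a^\alpha A^yA_b^\beta=0\quad\text{for every }x .
\end{equation}
Now apply (\ref{rows}) to the adjoint of (\ref{block}), use $\tau_\alpha^\dagger=-(-1)^\alpha\tau_{2-\alpha}$, and take complex conjugates. With $B=\bar A$, this gives
\begin{equation}\label{cols}
\sum_{\alpha,\beta,x}(-1)^{\alpha+\beta}c^{xy}_{\alpha\beta}\,B_a^{2-\alpha}B^xB_b^{2-\beta}=0
\end{equation}
for every $y$.

For each of the finitely many pairs $a,b$, the arrays $c$ that come from $\cM$ span a fixed complex space $\cN$ of dimension at most $R$. We must show that, almost surely, (\ref{rows}) and (\ref{cols}) have no nonzero solution in $\cN$. It is enough to find one such pair $(A,B)$ with $B$ chosen freely. A maximal minor of the system then has a numerator that is a nonzero polynomial in $(A,B)$. Such a polynomial is nonzero at $(A,\bar A)$ for almost every $A$.

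Fix $A$ and $B$ as in Lemma 1, and view $c$ as a matrix of $3\times3$ blocks indexed by $(x,y)$. In a solution, every nonzero row has more than $g^2/2$ nonzero blocks by (\ref{rows}). So does every nonzero column, by (\ref{cols}). A nonzero solution therefore has more than $R$ nonzero blocks.

The elements of $\cN$ need not be sparse, so we pass to leading terms. Let $\omega(x,y)$ be the integer with binary expansion $xy$, and let $\Theta_t$ multiply block $(x,y)$ by $t^{\omega(x,y)}$. Gaussian elimination gives a basis of $\cN$ that stays independent when each member is truncated to its nonzero block of lowest $\omega$. Hence, as $t\to0$, the space $\Theta_t\cN$ converges to a space of the same dimension supported on at most $R$ blocks. The limit contains no nonzero solution, so neither does $\Theta_t\cN$ for small $t\ne0$.

The weight $\omega$ is linear in the bits of $x$ and $y$. Up to nonzero factors, the equations for $\Theta_tc$ are therefore the equations for $c$, with each middle matrix $A_i^1$ and $B_i^1$ multiplied by a power of $t$. These rescaled tensors are the required pair, and Lemma 2 follows.

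Let $H$ be a Hamiltonian whose terms act on at most $\ell$ consecutive sites, and let $H_j$ be the part of its Pauli expansion that crosses bond $j$. Every other string misses $W_L$ or $W_R$, and $Q_L\ket\Psi=Q_R\ket\Psi=0$. Thus
\begin{equation}\label{local}
QH\ket\Psi=QH_j\ket\Psi .
\end{equation}
This has a consequence that needs no limit of large $n$. Take $X=1$ and $n\ge6\ell$, so that $\psi_W$ has support $\ran\Pi$. For almost all tensors, in any such Hamiltonian that has $\ket\Psi$ as an eigenvector, each bond is crossed either by no Pauli string or by more than $R$ of them.

\paragraph{Finite accuracy.} The second stage makes this argument stable. We show that a witness must almost decouple in the middle of any stretch that carries few observables.

\emph{Good Segments.} Put $T=\lceil\log_2(4\kappa+4)\rceil$. Choose $S=\lfloor n/(4(T+1)\ell)\rfloor$ disjoint segments of $4(T+1)\ell$ consecutive sites in $\{1,\dots,n\}$. The \emph{core} of a segment is what remains after removing $2\ell$ sites from each end. No observable meets two cores or three segments.

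Call a segment \emph{sparse} if at most $R$ observables meet it. For a suitable universal $c$, inequality (\ref{few}) gives $m\le RS/8$, so at least $3S/4$ segments are sparse. Let $\cM_j$ be the span of the parts of the $O_i$ that cross bond $j$. Inside a sparse segment, $\dim\cM_j\le R$.

We claim that there is a $\delta>0$, depending only on $D,\ell,\kappa,\mu$, such that with probability at least $0.9$ the tensors of a sparse segment guarantee the following, whatever the other tensors are.

(i) Every site $i$ of the core has $\psi_i\ge\delta$.

(ii) For every bond $j$ whose window $W$ lies in the core, $\|Qh\psi_W\|_2\ge\delta\|h\|$ for all $h\in\cM_j$. Here $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

(iii) There is a test, consisting of separate measurements on the $k$ sites on either side of the central bond, which $\ket\Psi$ always passes. Every state that is a product across these two blocks fails it with probability at least $\delta$.

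For (i) and (ii), let $I$ be an interval in the core. Contracting a nonzero vector $\Gamma_{\rm seg}(Y)$ with bras on the parts of the segment to the left and right of $I$ gives $\Gamma_I(M'YM)$, with $M$ and $M'$ arbitrary. These vectors span $\ran\Gamma_I$, so the reduction of $\Gamma_{\rm seg}(Y)$ to $I$ has full rank on that space. By compactness, its eigenvalues there are at least some $\lambda>0$, uniformly over $I$ and over unit vectors in $\ran\Gamma_{\rm seg}$. The reduction of $\ket\Psi$ to the segment is a mixture of such vectors. Hence $\psi_i\ge\lambda$ and $\|Qh\psi_W\|_2\ge\lambda\|Qh\Pi\|$.

Let $\sigma(\cM)$ be the minimum of $\|Qh\Pi\|$ over $h\in\cM$ of unit norm. It is continuous in $\cM$, and by Lemma 2 it is almost surely positive for each $\cM$. It follows that $\sup_{\cM}\Pr[\sigma(\cM)<t]\to0$ as $t\to0$. Otherwise, a convergent sequence of subspaces would have a limit for which $\sigma=0$ with positive probability. The constant in (ii) can therefore be chosen independently of the observables.

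For (iii), consider pairs of bras $u,u'$ on the two blocks with $A[u]A[u']=0$. Each such pair annihilates $\ket\Psi$. We check that every nonzero product vector $\phi\otimes\phi'$ has nonzero overlap with one of them. If $\phi\notin\ran\Gamma$, choose $u$ with $A[u]=0$ and $\langle u|\phi\rangle\ne0$, and take $u'=\phi'$. The case $\phi'\notin\ran\Gamma$ is symmetric.

Otherwise, write $\phi=\Gamma(Y)$ and $\phi'=\Gamma(Y')$. A generic row vector $\zeta$ has $\zeta Y\ne0$, and its kernel contains a column vector $\zeta'$ with $Y'\zeta'\ne0$. Take $A[u]=\xi\zeta$ and $A[u']=\zeta'\xi'$, where $\zeta Y\xi\ne0$ and $\xi'Y'\zeta'\ne0$.

By compactness, finitely many normalized pairs detect all unit product vectors with a uniform overlap. The test picks one pair at random, measures the two rank-one projectors, and fails if both click. This proves the claim.

Call a sparse segment \emph{good} if its tensors have these properties. Different segments are independent, so by Hoeffding's inequality at least $S/2$ are good with probability $1-e^{-\Omega(n)}$. For Pauli observables, we instead require (ii), in every segment, for each of the finitely many spaces spanned by at most $R$ crossing strings. With the same probability at most $S/4$ segments fail, and this event does not depend on the list.

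\emph{The Witness.} Suppose that no $\rho$ satisfies (\ref{fake}). Write $O_i'=O_i-\bra\Psi O_i\ket\Psi$. The compact convex set of vectors $\big((\Tr[O_i'\rho])_i,\bra\Psi\rho\ket\Psi\big)$ is then disjoint from $[-n^{-\kappa},n^{-\kappa}]^m\times(-\infty,n^{-1/2}]$. A separating hyperplane gives real $c_i$ and $c_0\ge0$ with
\[
\sum_ic_iO_i'+c_0\ket\Psi\bra\Psi>n^{-\kappa}\sum_i|c_i|+c_0n^{-1/2}.
\]
Evaluating in $\ket\Psi$ shows that $c_0>n^{-\kappa}\sum_i|c_i|$, so we may set $c_0=1$. Then $H=\sum_ic_iO_i'$ has zero expectation in $\ket\Psi$, and
\begin{equation}\label{witness}
H+\ket\Psi\bra\Psi\ge n^{-1/2},\qquad \sum_i|c_i|\le n^\kappa .
\end{equation}

For each core, consider the largest decrease of $\langle H\rangle$ that a channel on that core can produce, starting from $\ket\Psi$. These decreases add, since no observable meets two cores. Their sum is at most one, since $H\ge-1$. At least $S/4$ good segments therefore allow a decrease of at most $\eta:=4/S$.

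Fix one of them, with central bond $j_0$, and define
\[
\Lambda_t=\eta+\max_{|j-j_0|\le2\ell t}\|H_j\|,\qquad 0\le t\le T .
\]
Below, $C$ denotes constants depending only on $D,\ell,\kappa,\mu$. We show that
\begin{equation}\label{rec}
\Lambda_t\le C\sqrt{\eta\,\Lambda_{t+1}}\qquad(t<T).
\end{equation}

First let $F_i$ be the traceless single-site part of $H$ at a core site $i$. By (i), resetting that qubit to the lowest eigenvector of $F_i$ lowers $\langle F_i\rangle$ by at least $2\delta\|F_i\|$. Every other string acting on $i$ crosses bond $i-1$ or bond $i$, and a Pauli coefficient is bounded by the operator norm. Hence $\|F_i\|\le C(\eta+\|H_{i-1}\|+\|H_i\|)$. For $|j-j_0|\le2\ell t$, the terms of $H$ that meet the window $W$ of bond $j$ thus have total norm at most $C\Lambda_{t+1}$.

Next let $r=\|QH_j\psi_W\|_2$. If $r>0$, put $V=QH_j\psi_W/r$, so that $\|V\|\le1$ and $V^\dagger\ket\Psi=0$. Let $E(\theta)$ be the energy of $e^{\theta(V-V^\dagger)}\ket\Psi$. By (\ref{local}),
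\[
E'(0)=2\,\mathrm{Re}\,\bra\Psi V^\dagger QH_j\ket\Psi=2r .
\]
Also $|E''(\theta)|\le C\Lambda_{t+1}$, because terms that miss $W$ commute with $V$ and $V^\dagger$. A suitable $\theta$ therefore lowers the energy by at least $r^2/(C\Lambda_{t+1})$. This cannot exceed $\eta$, and $r\ge\delta\|H_j\|$ by (ii). Inequality (\ref{rec}) follows.

We iterate the square root, as in error bounds for semidefinite programs \cite{Sturm}. Since $\Lambda_T\le Cn^\kappa$ and $\eta=\Theta(1/n)$,
\begin{equation}\label{small}
\|H_{j_0}\|\le C\eta\,(\Lambda_T/\eta)^{2^{-T}}\le Cn^{-3/4}.
\end{equation}

\emph{Cutting the Chain.} Select $K=\lceil n^{1/8}\rceil$ of these central bonds. They divide the cyclically ordered sites into $K$ arcs. Let $\rho_*$ be the product of the reductions of $\ket\Psi$ to the arcs. Only strings crossing a selected bond change their expectation values, so (\ref{small}) gives $\Tr[H\rho_*]\le Cn^{-5/8}$.

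Run the $K$ tests from (iii) one after another. Conditioned on any earlier outcomes, $\rho_*$ remains a product over the arcs, so it passes all tests with probability at most $(1-\delta)^K$. Since $\ket\Psi$ passes with certainty, $\bra\Psi\rho_*\ket\Psi\le(1-\delta)^K$. Now (\ref{witness}) implies
\[
n^{-1/2}\le Cn^{-5/8}+(1-\delta)^K ,
\]
which is false for large $n$. This proves Theorem 1.

\paragraph{Two dimensions.} Nonlocal observables need not leave any stretch sparse, so Theorem 2 requires a different argument. It rests on a criterion for general polynomial families of states.

Let $\psi(t)\in\C^N$ have entries $\psi_x(t)$ that are nonzero polynomials in complex variables $t$. Fix a total order on exponent vectors that is compatible with addition, and let $\nu(x)$ be the leading exponent of $\psi_x$.

\emph{Lemma 3.} Suppose that the $\nu(x)$ are distinct, and that each nonzero vector equals $\nu(x)-\nu(y)$ for at most $N/M$ pairs $(x,y)$. Fix any $m$ observables with $(m+1)^3\le M$. Then, for almost every $t$, the normalized vector $\psi(t)$ has the same expectation values as some density matrix of rank greater than $N/2$.

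Put $q=m+1$ and $z=\binom q2N/M$. We first count relations by means of leading exponents, a standard device in commutative algebra (see, e.g., \cite{KK}). For a space $F$ of polynomials of dimension $q'\le q$, let
\[
Z_F=\Big\{(f_x)\in F^N:\ \sum_xf_x\psi_x=0\Big\}.
\]
The space $F$ has $q'$ distinct leading exponents. The leading exponents of the products $f\psi_x$ therefore form $q'$ translates of the set $\{\nu(x)\}$. Any two translates share at most $N/M$ points, so their union has at least $q'N-z$ points. Polynomials with distinct leading exponents are independent, and so
\begin{equation}\label{syz}
\dim Z_F\le z .
\end{equation}

We next collect all constraints imposed by the data into one small subspace that does not depend on $t$. The procedure resembles facial reduction \cite{BW}. Let $\cL$ be the complex span of the identity and the observables. For a subspace $U\subseteq\C^N$, let $\cL_U$ consist of the $H\in\cL$ with $\ran H\subseteq U$. Call $U$ \emph{stable} if, for almost every $t$, the map
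\begin{equation}\label{eval}
\cL/\cL_U\to\C^N/U,\qquad H\mapsto H\psi(t),
\end{equation}
is injective.

If $U$ is not stable, then (\ref{eval}) has a nonzero kernel over the field of rational functions. Clearing denominators gives $H(t)=\sum_if_i(t)H_i$ with $H(t)\psi(t)\in U$ for all $t$. Here the $H_i$ are a basis of a complement of $\cL_U$, and the $f_i$ are polynomials, not all zero. Let $F$ be their span.

For each constant bra $\bra\xi$ that annihilates $U$, the row $\bra\xi H(t)$ belongs to $Z_F$. By (\ref{syz}), the bras for which this row vanishes identically have codimension at most $z$ in the annihilator of $U$. They form the annihilator of a subspace $U'\supseteq U$ with $\dim U'\le\dim U+z$. Every $H(t)$ has range in $U'$, so $\cL_{U'}$ is strictly larger than $\cL_U$. Starting from $U=0$, we reach a stable $U$ in at most $q$ steps, and
\[
\dim U\le qz<N/2 .
\]

Fix $t$ for which $\psi(t)\ne0$ and (\ref{eval}) is injective, and normalize $\psi=\psi(t)$. Complete a real basis of the Hermitian elements of $\cL_U$ to one of the Hermitian elements of $\cL$ by adding $G_1,G_2,\dots$. Consider the real map
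\[
U^\perp\ni\xi\ \mapsto\ \big(\bra{\psi+\xi}G_i\ket{\psi+\xi}\big)_i .
\]
Its derivative at zero is onto. Otherwise some nonzero real combination $G$ of the $G_i$ would satisfy $G\psi\in U$, contradicting injectivity. The image therefore contains a neighborhood of the value at zero.

Let $P$ project onto $U^\perp$. For small $\theta>0$, we can thus choose $\xi\in U^\perp$ so that
\[
\rho=\ket{\psi+\xi}\bra{\psi+\xi}+\theta P
\]
agrees with $\psi$ on every $G_i$. Hermitian elements of $\cL_U$ annihilate $U^\perp$, so $\rho$ agrees with $\psi$ on these as well. In particular $\Tr\rho=1$. The rank of $\rho$ is at least $\dim U^\perp>N/2$, which proves Lemma 3.

\emph{Generic PEPS.} We apply the lemma with $N=2^n$ and with the tensor entries as variables. Tile the lattice by rectangles whose sides lie between $w$ and $2w-1$. Given a bit string $x$ on the lattice, label each horizontal bond inside a rectangle by the bits of $x$ in that row of the rectangle. Label each vertical bond inside a rectangle by the bits in its column. Give the bonds between rectangles a fixed label. This uses at most $4^w\le D$ labels per bond.

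Call a tensor entry \emph{allowed} if it occurs in this labeling for some $x$. An allowed entry passes on its row word and its column word unchanged, and both words agree with its physical bit. Each amplitude $\psi_x$ therefore has exactly one monomial made of allowed entries. Order the monomials so that a lower total degree in the other entries is preferred, and break ties lexicographically. Then $\nu(x)$ records the allowed entry used by $x$ at every site, so the $\nu(x)$ are distinct.

A difference $\nu(x)-\nu(y)$ displays the entries of both strings at every site where those entries differ. If the difference is nonzero, it thus reveals a site where the physical bits differ. The column words then differ at every site of that column of the rectangle. The difference consequently displays the entries of $x$ along this whole column, and these contain every row word of the rectangle.

So the difference fixes at least $w^2$ bits of $x$, and together with $x$ it fixes $y$. Lemma 3 applies with $M=2^{w^2}$, which proves Theorem 2(a).

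Part (b) is the usual parent Hamiltonian construction together with generic injectivity (see also \cite{JC}). Put $\beta=\lceil\log_2D\rceil$, and color a rectangle with sides at least $4\beta$ like a checkerboard. Carry each horizontal boundary index $2\beta$ sites inward along its row, and write it in binary on the $\beta$ black sites it meets. Do the same for the vertical indices on white sites, and set unused qubits and bonds to a fixed value. For these tensors the map from boundary indices to physical states is injective, so it is injective for almost all tensors.

Tile the lattice by rectangles with sides between $4\beta$ and $8\beta$. A PEPS with injective blocks is the unique ground state of the parent Hamiltonian on pairs of adjacent blocks \cite{PVCW}. The $nD^{O(\log D)}$ Pauli strings on those pairs therefore determine it. If $L<8\beta$, the list of all Pauli strings is already short enough.

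\paragraph{Singular cases.} If the list must work for every PEPS, the cost is exponential in $L$ even at $D=2$. For $x\in\{0,1\}^L$, consider the Jastrow amplitudes
\[
\psi_x(t)=\prod_{i,j=1}^Lt_{ij}(x_i,x_j).
\]
They define a PEPS with $D=2$. The diagonal site $(i,i)$ holds the qubit $x_i$ and copies it onto the bonds of row $i$ and column $i$. All other qubits are in $\ket0$, and site $(i,j)$ supplies the factor $t_{ij}(x_i,x_j)$.

If $x_j\ne y_j$, the two monomials use different variables at every site of column $j$. Hence $\nu(x)-\nu(y)$ fixes all of $x$. Compress the observables to the $2^L$-dimensional subspace spanned by these configurations, and apply Lemma 3 with $M=N=2^L$. If $(m+1)^3\le2^L$, almost every state of the family shares its data with a mixed state. This proves Theorem 2(c). It also shows that generic two-body Jastrow states of $L$ qubits need exponentially many fixed observables, although they have $O(L^2)$ parameters.

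\paragraph{Scope and Outlook.} Our bounds count expectation values in a certificate that must hold for every compatible state. They do not count copies or measurement settings. They also do not apply to tests such as direct fidelity estimation \cite{FL}, whose soundness relies on drawing observables at random after the state is fixed. Except for the Pauli case of Theorem 1, the observables must not depend on the state. Some restriction of this kind is necessary, since the single observable $\ket\Psi\bra\Psi$ certifies $\ket\Psi$.

Two questions remain open. We do not know whether the factor $1/\ell$ in (\ref{few}) can be removed. In two dimensions, we have ruled out unique determination but have not bounded the fidelity of the competing state. It is still possible that a short list of nonlocal observables, known to very high accuracy, certifies a generic PEPS to some fixed fidelity below one.

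\paragraph{Related work.} The closest recent results study which Hamiltonians have a given tensor network state as an eigenvector. Schuch, Moln\'ar and P\'erez-Garc\'ia \cite{SMP} show that generic MPS often have parent Hamiltonians of shorter range than the standard construction gives, and they use parameter counting to bound ground space dimensions. Garre Rubio \emph{et al.}\ \cite{GMSV} characterize tensor network eigenstates by a local equation, and Wang, Gotta and Moudgalya \cite{WGM} construct the generalized parent Hamiltonians of an MPS. Lemma 2 limits how few terms any such Hamiltonian can have for generic site-dependent tensors, even if its range is increased. Qin and Zhu \cite{QZ} give recovery guarantees for PEPS that scale with the number of parameters, under the promise that the state is a PEPS. Theorem 2 shows that, for unique determination from fixed observables, dropping that promise has a superpolynomial cost. We know of no earlier lower bound beyond the parameter count for generic MPS or PEPS that allows a free choice of observables.

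\end{document}
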